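\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Testing for Typicality with Large Ensembles:\\ Sharp Thresholds for Intersection and Containment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anomaly detectors built on a learned density inherit the errors of that density. Laine and Tomlin proposed accepting a batch of $n$ samples only if it is $\epsilon$-typical for each of $K$ learned models. Their main theorem gives conditions under which these typical sets meet the typical set of the ground truth $p$, but it requires $K<1+1/(4n\epsilon)$. We show that the admissible ensemble size instead grows linearly in $n$, and we find the exact threshold. For individually accurate models, the intersection has positive volume when the sum of their KL divergences from $p$ is below $(1-o(1))\kappa n$, and it can be empty above $\kappa n$. The constant $\kappa$ is explicit, and $p$ may be any density of finite entropy. We also determine the limiting worst-case false alarm rate of the test. Finally, we find the exact leading-order number of models that must be taken from a pool of accurate candidates so that their intersection lies, up to a prescribed fraction of its volume, in the typical set of whichever candidate is true. This number is also linear in $n$.
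\end{abstract}

\section{Introduction}
A deployed model should be able to tell when its inputs no longer resemble its training data. One way to check this is to ask whether a batch of inputs lies in the typical set of the training distribution \citep{nalisnick}. That distribution is unknown, so a learned density takes its place, and the test then accepts whatever the learned density mistakenly regards as typical.

\citet{laine} suggested removing these mistakes by intersecting the typical sets of several models $q_1,\dots,q_K$. Two things must hold for this to work. The intersection must keep part of the typical set of the ground truth $p$, and it must contain little else. Their main result, Theorem~2 of their paper, addresses the first point. With $d_k=\KL(p\Vert q_k)$, it states that the $K+1$ typical sets have an intersection of positive volume if $n$ is sufficiently large and
\begin{equation}\label{eq:LT}
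n<\frac1{4\epsilon}\log\frac{1-2\epsilon}{\frac{K-1}{K}+\epsilon},\qquad
d_k<\frac1n\log\Big(\frac{1-2\epsilon}{\epsilon}e^{-4n\epsilon}-\frac{K-1}{\epsilon K}\Big)+3\epsilon .
\end{equation}
These conditions force $K<1+1/(4n\epsilon)$ and $d_k<\frac1n\log\frac1{K\epsilon}$. For fixed $\epsilon$, they fail for all large $n$. The second point, containment, is supported in that work by an informal argument and an experiment.

This article settles both points for accurate models, with exact leading constants. Our contributions are these:
\begin{itemize}
\item We bound the false alarm rate of the ensemble test for every $n$ and $K$, and compute its worst case in the limit (Theorem~\ref{thm:error}). The models need not be close to $p$.
\item We find the sharp condition for intersection, $\sum_kd_k<(1-o(1))\kappa n$ (Theorem~\ref{thm:main}, our main result). The guarantee is non-asymptotic, puts no separate limit on $K$, and stays sharp when $\epsilon\to0$ with $n\epsilon\to\infty$.
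\item We prove containment up to a fraction $\eta$ of the volume, using $(J+o(1))n/\log\frac1{1-\eta}$ models for an explicit constant $J$, and show that fewer do not suffice in general (Theorem~\ref{thm:contain}). Containment can therefore require ensembles far larger than (\ref{eq:LT}) allows.
\end{itemize}

\section{Preliminaries}
Let $\mathcal X=\mathbb R^m$, and let $\Vol$ denote Lebesgue measure. Every density $q$ is assumed to satisfy $\int q|\log q|<\infty$, and $h_q$ is its differential entropy. For $\epsilon>0$ and $n\ge1$, the typical set of $q$ is
\begin{equation}\label{eq:typical}
T(q):=\Big\{x^n\in\mathcal X^n:\Big|-\frac1n\sum_{i=1}^n\log q(x_i)-h_q\Big|<\epsilon\Big\}.
\end{equation}
The definition implies $\Vol(T(q))\le e^{n(h_q+\epsilon)}$. For a ground truth $p$ and an ensemble $q_1,\dots,q_K$, we write
\[
S:=\bigcap_{k=1}^KT(q_k),\qquad d_k:=\KL(p\Vert q_k),\qquad D:=\sum_{k=1}^Kd_k,\qquad b_k:=h_{q_k}-h_p .
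\]
The set $S$ is the \emph{multi-typical set} of \citet{laine}. Our constants depend on $p$ through the centered log-loss $f:=-\log p-h_p$, which has $\E_pf=0$.

\subsection{Hypothesis Testing}
The ensemble test accepts the null hypothesis $x^n\sim p^n$ when $x^n\in S$. Its false alarm rate is $\alpha_n=p^n(S^{\mathsf c})$. For one fixed ensemble, the law of large numbers describes $\alpha_n$ as $n\to\infty$. That description is not uniform over ensembles, so it gives no guarantee at any particular $n$ in terms of divergences and entropies. The following theorem does.

\begin{theorem}\label{thm:error}
Write $a_k:=\epsilon+b_k$.
\begin{enumerate}
\item[(a)] Let $0<\gamma<1$. Choose $L\ge1$ with $\E_p(|f|-L)_+\le\gamma^2/8$, and put $c_0=\gamma^2/(128L^2)$. If $(1+\gamma)d_k+\gamma<a_k\le2\epsilon-\gamma$ for every $k$, then for all $n$ and $K$,
\[
p^n\big(T(p)\cap S\big)\ge(1-\gamma)\exp\Big(-\sum_{k=1}^K\frac{(1+\gamma)d_k}{a_k-\gamma}\Big)-(2K+3)e^{-c_0n}.
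\]
\item[(b)] Fix $p$, $\epsilon$, $K$, real numbers $a_k$, and numbers $d_k^*>0$. Let $\alpha_n^*$ be the supremum of $\alpha_n$ over ensembles with these values of $a_k$ and with $d_k\le d_k^*$. If $d_k^*<a_k<2\epsilon$ for every $k$, then
\[
\lim_{n\to\infty}\alpha_n^*=1-\exp\Big(-\sum_{k=1}^K\frac{d_k^*}{a_k}\Big).
\]
If $a_k<d_k^*$ or $a_k>2\epsilon$ for some $k$, then $\alpha_n^*\to1$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{sec:proofs}. Each summand in (a) is below one. Hence $T(p)\cap S$ has positive volume for all $K\le c_0n/2$, once $n$ exceeds a bound depending only on $p$ and $\gamma$.

\subsection{Accuracy of Learned Densities}\label{sec:accuracy}
We call a density $q$ \emph{$\delta$-accurate} if
\[
\KL(p\Vert q)\le\delta\min\{\epsilon,\epsilon^2\}\qquad\text{and}\qquad|h_q-h_p|\le\delta\epsilon .
\]
Some condition on the entropy is unavoidable, as the next section shows. When the log-densities have bounded variance, it follows from a small enough KL divergence (Proposition~\ref{prop:entropy}).

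Maximum likelihood supplies accurate models in the following way. Suppose that $p$ lies in a model class on which the training loss $\hat\ell(q)$ is uniformly within $t$ of $-\E_p\log q$. Form the pool
\begin{equation}\label{eq:pool}
\mathcal Q=\big\{q:\ \hat\ell(q)\le\inf\hat\ell+2t,\ \ |h_q-\hat\ell(q)|\le t\big\}.
\end{equation}
Since $|\inf\hat\ell-h_p|\le t$, this pool contains $p$. Each member has $\KL(p\Vert q)\le4t$ and $|h_q-h_p|\le4t$. Thus, for fixed $\epsilon$ and $\delta$, the amount of training data needed does not depend on the batch size $n$.

\section{Case Study on a Synthetic Ensemble}\label{sec:case}
Let $p$ be uniform on $[0,1]$, so that $T(p)=[0,1]^n$. First consider one model $q$ that equals $e^{-d}$ on $[0,1]$ and spreads its remaining mass uniformly over a disjoint interval. Then $\KL(p\Vert q)=d$. If that interval is long enough, $h_q>d+\epsilon$, and $T(p)\cap T(q)$ is empty for every $n$. A small divergence alone therefore guarantees nothing.

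Next consider models whose entropies are nearly correct. Fix $t$ slightly larger than $\epsilon$, and take disjoint intervals $A_1,\dots,A_K\subset[0,1]$ of length $d/(nt)$. Let $q_k$ be proportional to $\exp(-nt\one_{A_k})$ on $[0,1]$. Then $d_k\le d$ and $b_k=O(1/n)$. For large $n$, model $k$ rejects a sequence in $[0,1]^n$ exactly when one of its points falls in $A_k$, so
\[
p^n(S)=\Vol(S)=\Big(1-\frac{Kd}{nt}\Big)^n .
\]
False alarms become common when $Kd$ is of order $\epsilon$, in agreement with Theorem~\ref{thm:error}. The intersection vanishes much later, when $Kd\approx n\epsilon$. Our main theorem shows that no accurate ensemble empties it substantially sooner. For other $p$ the cost can be lower, because the sets $A_k$ only have to catch one point of each typical sequence.

\section{Typical Sets of Large Ensembles of Learned Densities}
The general threshold is
\[
\kappa:=\min\Big\{2\epsilon\,p(f>-\epsilon),\ \ \E_p\min\{2\epsilon,(\epsilon-f)_+\}\Big\}.
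\]
It is positive because $\E_pf=0$, and it equals $\epsilon$ for uniform $p$. The two terms come from two facts about a sequence in $T(p)$: it has a point where $f>-\epsilon$, and it has a point where $f$ is at most its average along the sequence. An ensemble can exploit either fact to reject every typical sequence. The theorem says that there is no cheaper way. To state it at finite $n$, define for $0<u<1$
\[
\kappa_u:=\min\Big\{2\epsilon\,p\big(f>-(1-u)\epsilon\big),\ \ \E_p\min\{2\epsilon,(\epsilon-f)_+\}\Big\}-u\epsilon ,
\]
which increases to $\kappa$ as $u\downarrow0$.

\begin{theorem}[Intersection]\label{thm:main}
Let $p$ be any density of finite entropy, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] Let $0<u<1$ and $\delta=10^{-11}u^6$. Choose $L\ge\max\{1,\epsilon\}$ with $p(|f|>L)\le\delta$, and suppose that $n\epsilon\ge L/\delta$. Every ensemble of $\delta$-accurate densities, of any size, with $\sum_kd_k\le\kappa_un$ satisfies
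\[
p^n\big(T(p)\cap S\big)\ge\delta^n\qquad\text{and}\qquad\Vol\big(T(p)\cap S\big)\ge\delta^ne^{n(h_p-\epsilon)}>0 .
\]
\item[(b)] Let $\rho>\kappa$ and $\delta>0$. There is $K_0$ such that, for all $n\ge1$ and $K\ge K_0$, some ensemble of size $K$ has $d_k\le\rho n/K$ and $|b_k|\le\delta\epsilon$ for every $k$, and
\[
T(p)\cap S=\emptyset .
\]
In particular, $\sum_kd_k\le\rho n$, and the members are $\delta$-accurate when $K$ is large.
\end{enumerate}
\end{theorem}

For fixed $p$ and $\epsilon$, consider models with $d_k\le d$ and $|b_k|\le d$. By the theorem, the least number of them that can destroy the intersection is $(1+o(1))\kappa n/d$, as $n\to\infty$ and then $d\to0$. The threshold is also sharp for shrinking tolerances with $n\epsilon\to\infty$, such as $\epsilon\asymp n^{-1/2}$. Indeed, as $\epsilon\to0$, the ratio $\kappa/\epsilon$ tends to $\min\{2p(f\ge0),\,2p(f<0)+p(f=0)\}>0$, and $\kappa_u/\epsilon$ tends to the same number minus $u$. We have not optimized $\delta$.

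We turn to containment. Given a pool $\mathcal Q$ of candidates and $\eta\in(0,1)$, build an ensemble as follows:
\begin{enumerate}
\item Start with any one member of $\mathcal Q$.
\item While some $q\in\mathcal Q$ has $\Vol(S\setminus T(q))>\eta\Vol(S)$, add such a $q$ and update $S$.
\end{enumerate}
The procedure makes no use of $p$. The number of steps it needs is governed by
\[
J:=\sup_{0\le\theta\le1}\big\{\theta\epsilon-\log\E_pe^{\theta f}\big\}\in[0,\epsilon].
\]
For example, $J=\epsilon$ for uniform $p$, and $J=\epsilon-\frac m2\log(1+2\epsilon/m)$ for Gaussian $p$.

\begin{theorem}[Containment]\label{thm:contain}
Fix $p$, $\epsilon$ and $\eta$, and let $c^*=J/\log\frac1{1-\eta}$. For every $c>c^*$ there are $\delta>0$ and $n_0$ such that (a) and (b) hold for all $n\ge n_0$ and every nonempty pool $\mathcal Q$ of $\delta$-accurate densities.
\begin{enumerate}
\item[(a)] The procedure stops with $K\le cn$ members. Its output has $\Vol(T(p)\cap S)>0$ and
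\[
\Vol\big(S\setminus T(q)\big)\le\eta\Vol(S)\qquad\text{for every }q\in\mathcal Q .
\]
\item[(b)] Let $K=\lceil cn\rceil$. If $q_0,q_1,\dots,q_K$ are independent draws from a countably supported distribution on $\mathcal Q$, and $S$ is formed from $q_1,\dots,q_K$, then $\E\big[\Vol(S\setminus T(q_0))/\Vol(S)\big]\le\eta$.
\end{enumerate}
Conversely, let $0<c<c^*$ and $\delta>0$.
\begin{enumerate}
\item[(c)] For all large $n$ there is an infinite pool of $\delta$-accurate densities in which every ensemble of at most $cn$ members has $\Vol(S\setminus T(q))>\eta\Vol(S)$ for every $q$ of the pool outside the ensemble. Any two members of this pool are within KL divergence $e^{-c'n}$ of each other, where $c'>0$ does not depend on $n$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{sec:proofs}. When $p\in\mathcal Q$, as in (\ref{eq:pool}), part (a) places all but a fraction $\eta$ of $S$ inside $T(p)$. If the pool is moreover $o(1/n)$-accurate, then $D\to0$, and Theorem~\ref{thm:error}(a) gives $\alpha_n\to0$ as well. Part (b) covers models sampled from a posterior, with $q_0$ as the ground truth.

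Part (c) also limits selection rules that use training data. Suppose that any member of that pool may be the ground truth, and that a rule picks at most $cn$ members after seeing $e^{o(n)}$ samples. Under data from one fixed member, some member $q$ is picked with probability at most $1/n$, since the pool is infinite. By Pinsker's inequality, $q$ is picked with probability $o(1)$ under data from $q$ itself. Containment in $T(q)$ then fails with probability tending to one.

\section{Related Work}
The closest work is that of \citet{laine}, who introduced the multi-typical set and left its error rates as an open question. We know of no later improvement of their intersection theorem. Appendix~\ref{sec:earlier} explains how its range relates to ours. The single-model test is due to \citet{nalisnick}, and \citet{choi} used ensembles of generative models with a different score.

Later analyses mostly concern a single model. \citet{morningstar} give a bias--variance bound for typicality under a mismatched density. \citet{caterini} study the role of entropy in likelihood-based detection. \citet{zhang} show that no single-sample test works against all alternatives, and that errors on sets of tiny mass can defeat detection. Our constructions also place errors on such sets. \citet{hanneke} filter generated samples by agreement among several models, with the help of a validity oracle.

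For a fixed list of log-loss constraints, exponential rates follow from Sanov's theorem and information projection \citep{csiszar}; see \citet{unnikrishnan} for tests of this kind and \citet{balsubramani} for a recent treatment with several reference densities. Our question is different, because the densities may depend on $n$ and their number is of order $n$ or more. In that regime a single sample point can decide a constraint.

Several of our tools are borrowed. We use the inequality of \citet{harris} in its form for Poisson processes \citep{last}. Applying it and then passing to a fixed sample size is a standard device for random graphs \citep{janson}. Theorem~\ref{thm:error} uses the sharp inequality conjectured by \citet{feige}, in the form proved by \citet{fu} from the work of \citet{vlassis}; see also \citet{nie} and, for identical distributions, \citet{egozcue}. The case $K=1$ of Theorem~\ref{thm:error} is essentially that inequality, and the rare large losses of Section~\ref{sec:case} follow the extremal examples of \citet{samuels} and Feige. Theorems~\ref{thm:main} and~\ref{thm:contain} do not depend on it. Our selection procedure is a version of greedy covering \citep{lovasz}. What is new in its analysis is the sharp lower bound on the volume that remains, together with the matching pool.

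\section{Conclusion}
The typical sets of accurate models keep a common part with the true typical set until their total divergence reaches about $\kappa n$. About $Jn/\log\frac1{1-\eta}$ models from a pool suffice for containment, and that many can be necessary. Three questions remain. For models that are not close to $p$, Theorem~\ref{thm:error} admits ensembles of linear size, but we do not know the best constant. Our containment result concerns volume and does not bound the missed-detection rate against arbitrary alternatives. Finally, we have not studied the computational cost of the selection procedure.

\appendix
\section{Appendix}
\subsection{Proof of Theorems}\label{sec:proofs}
On $\{p>0\}$, put $g_k=\log(p/q_k)$. Then $\E_pg_k=d_k$ and $\E_pe^{-g_k}\le1$. A bar denotes the average of a function over $x_1,\dots,x_n$. For sequences in $\{p>0\}^n$,
\begin{equation}\label{eq:member}
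x^n\in T(p)\iff|\bar f|<\epsilon,\qquad x^n\in T(q_k)\iff|\bar f+\bar g_k-b_k|<\epsilon .
\end{equation}

Throughout, $\Pi$ is a Poisson process with finite intensity measure $\nu$. Recall that $\sum_{x\in\Pi}Y(x)$ has mean $\int Y\,d\nu$ and variance $\int Y^2d\nu$. Also, the expected sum of a nonnegative function over ordered $j$-tuples of distinct points of $\Pi$ is its integral against $\nu^j$.

Call a measurable property of finite multisets \emph{hereditary} if it is preserved by deleting points. The Harris inequality \citep{last} states that hereditary properties $\mathcal A_1,\dots,\mathcal A_K$ satisfy
\begin{equation}\label{eq:harris}
\PP\Big(\Pi\in\bigcap_k\mathcal A_k\Big)\ge\prod_k\PP(\Pi\in\mathcal A_k).
\end{equation}

Theorem~\ref{thm:error} rests on three lemmas.

\begin{lemma}\label{lem:depoisson}
Let $r$ be a probability measure, $0<\gamma\le1$, and $\nu=(1+\gamma)nr$. Then $\PP(|\Pi|<n)\le e^{-\gamma^2n/4}$, and every hereditary $\mathcal A$ has $r^n(\mathcal A)\ge\PP(\Pi\in\mathcal A)-e^{-\gamma^2n/4}$.
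\end{lemma}
\begin{proof}
A Poisson variable of mean $\mu$ is at most $\mu-t$ with probability at most $e^{-t^2/(2\mu)}$. This gives the first claim. Realize $\Pi$ as an initial segment, of independent Poisson length, of an i.i.d.\ sequence from $r$. If $\Pi\in\mathcal A$ and $|\Pi|\ge n$, then the first $n$ points have property $\mathcal A$.
\end{proof}

\begin{lemma}\label{lem:feige}
If $Y\ge0$ and $\lambda:=\int Y\,d\nu<1$, then $\PP\big(\sum_{x\in\Pi}Y(x)<1\big)\ge e^{-\lambda}$.
\end{lemma}
\begin{proof}
By Theorem~1.1 of \citet{fu}, independent nonnegative variables $X_1,\dots,X_M$ of mean one satisfy
\[
\PP\Big(\sum_jX_j<M+t\Big)\ge\Big(1-\frac1{M+t}\Big)^M\qquad\text{for all }t\ge1 .
\]
We may assume $\lambda>0$. Split $\Pi$ into $M$ independent processes $\Pi_j$ of intensity $\nu/M$, and put $X_j=(M/\lambda)\sum_{x\in\Pi_j}Y(x)$. For large $M$ we can take $t=M/\lambda-M$. The resulting lower bound $(1-\lambda/M)^M$ tends to $e^{-\lambda}$.
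\end{proof}

\begin{lemma}\label{lem:construct}
Let $w\ge0$ be bounded with $\E_pw>0$, let $H\in\mathbb R$, and let $O$ be a half-space. There is a density $q$ with $h_q=H$ and $\KL(p\Vert q)\le\E_pw$ that equals $pe^{-w}$ outside $O$.
\end{lemma}
\begin{proof}
Put $\mu=1-\E_pe^{-w}\in(0,1)$. Let $B_v\subset O$, $v>0$, be nested cubes of volume $v$ with a common corner. The density $q^{(v)}=pe^{-w}+\mu\one_{B_v}/v$ satisfies the divergence bound, since $q^{(v)}\ge pe^{-w}$. Its entropy is continuous in $v$ by dominated convergence. The entropy of a two-component mixture exceeds the weighted mean of the component entropies by a number in $[0,\log2]$. Thus $h_{q^{(v)}}-\mu\log v$ is bounded, and $h_{q^{(v)}}$ takes every real value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
(a) The hypotheses imply $\gamma<\epsilon$. Let $\xi_k=\min\{g_k,1\}$. Since $\xi_k\ge1-e^{-g_k}$, we have $\E_p\xi_k\ge0$. Therefore $Y_k:=(g_k-1)_++\E_p\xi_k$ is nonnegative, has mean $d_k$, and satisfies
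\[
g_k=Y_k+(\xi_k-\E_p\xi_k).
\]
Let $f_L$ be $f$ clipped to $[-L,L]$, and put $Y_0=|f-f_L|$. Then $|\E_pf_L|\le\E_pY_0\le\gamma^2/8$.

Take $\nu=(1+\gamma)np$. By Markov's inequality, $\sum_\Pi Y_0<n\gamma/4$ with probability at least $1-\gamma$. By Lemma~\ref{lem:feige}, $\sum_\Pi Y_k<n(a_k-\gamma)$ with probability at least $e^{-\lambda_k}$, where $\lambda_k=(1+\gamma)d_k/(a_k-\gamma)<1$. These properties are hereditary, so (\ref{eq:harris}) and Lemma~\ref{lem:depoisson} give
\begin{equation}\label{eq:heavy}
p^n\big(\bar Y_0<\gamma/4,\ \ \bar Y_k<a_k-\gamma\text{ for all }k\ge1\big)\ge(1-\gamma)e^{-\sum_k\lambda_k}-e^{-\gamma^2n/4}.
\end{equation}

The other terms concentrate. From $p(g_k\le-t)\le e^{-t}$ we get $\E_p\xi_k^2\le1+2=3$. As $e^y\le1+y+y^2$ for $y\le1$, it follows that $\E_pe^{\theta\xi_k}\le\exp(\theta\E_p\xi_k+3\theta^2)$ for $0\le\theta\le1$. Taking $\theta=\gamma/12$ gives the first bound below. The second follows from $\E_pe^{-g_k}\le1$, and the third is Hoeffding's inequality:
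\begin{gather*}
p^n\big(\bar\xi_k-\E_p\xi_k\ge\gamma/2\big)\le e^{-n\gamma^2/48},\qquad p^n\big(\bar g_k\le-\gamma/2\big)\le e^{-n\gamma/2},\\
p^n\big(|\bar f_L-\E_pf_L|\ge\gamma/8\big)\le2e^{-c_0n}.
\end{gather*}
Remove these events from the event in (\ref{eq:heavy}). On what remains, $|\bar f|<\gamma/2$ and $-\gamma/2<\bar g_k<a_k-\gamma/2$. Hence $a_k-2\epsilon\le-\gamma<\bar f+\bar g_k<a_k$, and the sequence lies in $T(p)\cap S$ by (\ref{eq:member}). The error terms add up to at most $(2K+3)e^{-c_0n}$.

(b) Suppose that $d_k^*<a_k<2\epsilon$ for all $k$. Letting $n\to\infty$ and then $\gamma\to0$ in (a) bounds $\limsup\alpha_n^*$ by the stated value.

For the reverse inequality, fix $\tau>0$. For large $n$, choose a half-space $O$ with $p(O)\le n^{-2}$ and disjoint sets $A_k$ with $p(A_k)=d_k^*/(n(a_k+\tau))$. Obtain $q_k$ from Lemma~\ref{lem:construct} with $w=n(a_k+\tau)\one_{A_k}$ and $H=h_p+a_k-\epsilon$. With probability $1-o(1)$, no sample lies in $O$ and $|\bar f|<\tau$. On that event, a sample in $A_k$ forces $\bar f+\bar g_k>a_k$. Therefore
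\[
p^n(S)\le\Big(1-\sum_kp(A_k)\Big)^n+o(1)=\exp\Big(-\sum_k\frac{d_k^*}{a_k+\tau}\Big)+o(1).
\]
Now let $\tau\to0$.

If $a_k<d_k^*$ for some $k$, build $q_k$ with the constant $w=d_k^*$. If $a_k>2\epsilon$, use a constant $w$ with $0<w<\min\{d_k^*,a_k-2\epsilon\}$. Obtain the other members from Lemma~\ref{lem:construct} in any admissible way. In both cases $\bar f+\bar g_k\to w\notin[a_k-2\epsilon,a_k]$ in probability, so $p^n(S)\to0$.
\end{proof}

For Theorem~\ref{thm:main}, we look for sequences on which each model has at most one large loss. Let $\phi(y)=y+e^{-y}-1\ge0$. For all real $y$,
\begin{equation}\label{eq:phi}
-\sqrt{2\phi(y)}\le y\le\phi(y)+\sqrt{2\phi(y)} .
\end{equation}
For $y\le0$ this follows from $\phi(y)\ge y^2/2$. For $y\ge0$, put $z=y-\phi(y)=1-e^{-y}$ and note that $\phi(y)=-\log(1-z)-z\ge z^2/2$. Define
\[
\phi_k:=\phi(g_k),\qquad G:=\frac1n\max_k\phi_k,\qquad\text{so that}\qquad\E_p\phi_k\le d_k,\quad\E_pG\le D/n .
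\]
Call a finite multiset $\{x_i\}\subset\{p>0\}$ \emph{$\gamma$-regular} if, for every $k$,
\begin{equation}\label{eq:regular}
\sum_i\phi_k(x_i)-\max_i\phi_k(x_i)\le n\gamma\qquad\text{and}\qquad\sum_i\sqrt{2\phi_k(x_i)}\le n\gamma .
\end{equation}
The empty multiset counts as regular. Each condition in (\ref{eq:regular}) is hereditary.

\begin{lemma}\label{lem:inside}
Suppose that $|b_k|<\gamma$ for all $k$. A $\gamma$-regular sequence $x^n$ lies in $T(p)\cap S$ if
\[
\bar f\ge-\epsilon+2\gamma\qquad\text{and}\qquad\bar f+\max_iG(x_i)\le\epsilon-3\gamma .
\]
\end{lemma}
\begin{proof}
By (\ref{eq:phi}) and (\ref{eq:regular}), $-\gamma\le\bar g_k\le\max_iG(x_i)+2\gamma$. Now apply (\ref{eq:member}) and $G\ge0$.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $\nu\le Cnp$ with $C\ge1$, and put $d_{\max}=\max_kd_k$. If
\[
8C^2d_{\max}\le\gamma^2\qquad\text{and}\qquad\omega:=\frac{C^2d_{\max}}\gamma+\frac{8C}{n\gamma}\le\frac12 ,
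\]
then $\Pi$ is $\gamma$-regular with probability at least $\exp(-2\omega D/\gamma)$.
\end{lemma}
\begin{proof}
Fix $k$, and let $R$ be the left side of the first condition in (\ref{eq:regular}), evaluated on $\Pi$. For each $i$ we have $R\le\sum_{j\ne i}\phi_k(x_j)$. Hence
\[
R^2\le R\sum_i\phi_k(x_i)\le\sum_{i\ne j}\phi_k(x_i)\phi_k(x_j).
\]
This gives $\E R^2\le(Cnd_k)^2$, so the first condition fails with probability at most $C^2d_k^2/\gamma^2$.

The sum in the second condition has mean at most $Cn\sqrt{2d_k}\le n\gamma/2$ and variance at most $2Cnd_k$. By Chebyshev's inequality, that condition fails with probability at most $8Cd_k/(n\gamma^2)$.

Thus (\ref{eq:regular}) fails for model $k$ with probability at most $\omega d_k/\gamma\le\omega^2\le1/4$. The claim follows from (\ref{eq:harris}) and the inequality $1-t\ge e^{-2t}$ on $[0,1/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
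(a) Set
\[
M=\lceil24/u\rceil,\qquad\gamma=2\epsilon/M,\qquad\beta=u/(8M),\qquad C=4/\beta .
\]
Then $M\le25/u$ and $C\le800/u^2$. It follows that $6\gamma\le u\epsilon/2$, $\delta\le\beta$ and $C^2M^2\delta\le1/72$. The hypotheses also give $n\ge1/\delta$, $n\epsilon\ge1/\delta$, $2L/n\le\gamma$ and $|b_k|<\gamma$.

\emph{Step 1: two sets on which $G$ is small.} Let $s_j=-\epsilon+j\gamma$. Put $I_2=(-\infty,s_2]$ and $I_j=(s_{j-1},s_j]$ for $3\le j\le M$. Define
\[
W_j=\{f\in I_j,\ G\le\epsilon-s_j-4\gamma\},\qquad U=\{f>s_2,\ G\le\epsilon-s_2-4\gamma\}.
\]
Note that $\epsilon-s_2-4\gamma=2\epsilon-6\gamma$. A point outside $\bigcup_jW_j$ has $G>2\epsilon-6\gamma$ if $f\in I_2$, and $G>\epsilon-f-5\gamma$ if $f\in I_j$ with $j\ge3$. Since $G\ge0$ and $s_M=\epsilon$, we obtain the first pointwise bound below. The second is immediate from the definition of $U$:
\begin{align*}
G&\ge\min\{2\epsilon,(\epsilon-f)_+\}-6\gamma-2\epsilon\one_{\bigcup_jW_j},\\
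G&\ge2\epsilon\one_{\{f>s_2\}}-6\gamma-2\epsilon\one_U .
\end{align*}
Take expectations, and use $\E_pG\le\kappa_u$ and $s_2\le-(1-u)\epsilon$. Both $\bigcup_jW_j$ and $U$ then have probability at least $(u\epsilon-6\gamma)/(2\epsilon)\ge u/4$. Fix $j$ with $p(W_j)\ge u/(4M)=2\beta$. The sets $W'=W_j\cap\{|f|\le L\}$ and $U'=U\cap\{|f|\le L\}$ each have probability at least $\beta$.

\emph{Step 2: a regular supply of points.} Let $\Pi$ be the union of independent Poisson processes $\Pi_W$ and $\Pi_U$ with intensities $2n\,p(\cdot\mid W')$ and $2n\,p(\cdot\mid U')$. Its intensity satisfies $\nu\le Cnp$. In Lemma~\ref{lem:regular} we have
\[
8C^2d_{\max}\le2C^2M^2\delta\gamma^2\le\gamma^2,\qquad2\omega M\le C^2M^2\delta+8CM^2\delta\le1/8 .
\]
Since $D\le2\epsilon n=M\gamma n$, the process $\Pi$ is $\gamma$-regular with probability at least $e^{-n/8}$. Let $E$ be the event that $\Pi$ is $\gamma$-regular and that $\Pi_W$ and $\Pi_U$ each have at least $n$ points. By Lemma~\ref{lem:depoisson} and $n\ge1/\delta$,
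\[
\PP(E)\ge e^{-n/8}-2e^{-n/4}\ge e^{-n}.
\]

\emph{Step 3: choosing $n$ points.} On $E$, any $n$ points of $\Pi$ form a $\gamma$-regular sequence. If $j\ge3$, take $n$ points of $\Pi_W$. They have $s_2<\bar f\le s_j$ and $G\le\epsilon-s_j-4\gamma$, so Lemma~\ref{lem:inside} applies.

If $j=2$, start with $n$ points of $\Pi_W$ and replace them one at a time by distinct points of $\Pi_U$. Initially $\bar f\le s_2$, and finally $\bar f>s_2$. Each replacement changes $\bar f$ by at most $2L/n\le\gamma$. At some stage, therefore, $s_2<\bar f\le s_2+\gamma$. All points have $G\le\epsilon-s_2-4\gamma$, so Lemma~\ref{lem:inside} applies again.

\emph{Step 4: counting.} The set $T(p)\cap S$ is invariant under permutations of the points. On $E$, it therefore contains at least $n!$ ordered tuples of distinct points of $\Pi$. Taking expectations,
\[
(Cn)^n\,p^n\big(T(p)\cap S\big)\ge\nu^n\big(T(p)\cap S\big)\ge n!\,e^{-n}\ge n^ne^{-2n}.
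\]
Hence $p^n(T(p)\cap S)\ge(e^2C)^{-n}\ge\delta^n$. The volume bound follows because the density of $p^n$ is at most $e^{-n(h_p-\epsilon)}$ on $T(p)$.

(b) Let $F$ be whichever of $2\epsilon\one_{\{f>-\epsilon\}}$ and $\min\{2\epsilon,(\epsilon-f)_+\}$ has mean $\kappa$. Every $x^n\in T(p)$ has a point $x_i$ with
\begin{equation}\label{eq:hit}
F(x_i)\ge\epsilon-\bar f .
\end{equation}
In the first case take a point with $f(x_i)\ge\bar f$, and in the second a point with $f(x_i)\le\bar f$.

Put $\tau=\rho-\kappa$. Since $p$ has no atoms, we can partition $\{p>0\}$ into sets $A_1,\dots,A_K$ with $\E_p[(F+\tau)\one_{A_k}]=\rho/K$. In particular $p(A_k)\le\rho/(\tau K)$. Define
\[
w_k=n(F+\tau)\one_{A_k},\qquad Z_k=\E_pe^{-w_k}\in[1-p(A_k),1],\qquad q_k=pe^{-w_k}/Z_k .
\]
Then $g_k=w_k+\log Z_k$, so $d_k\le\rho n/K$. Moreover,
\[
h_{q_k}=\log Z_k+Z_k^{-1}\E_p\big[e^{-w_k}(w_k-\log p)\big].
\]
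The last expectation differs from $h_p$ by at most $\E_p[(1+|\log p|)\one_{A_k}]$. Since $\log p$ is $p$-integrable, $b_k\to0$ and $\log Z_k\to0$ as $K\to\infty$, uniformly in $k$ and $n$. Choose $K_0$ so that $|b_k|\le\delta\epsilon$ and $|b_k|+|\log Z_k|\le\tau$ for all $K\ge K_0$.

Given $x^n\in T(p)$, take $x_i$ as in (\ref{eq:hit}) and the index $k$ with $x_i\in A_k$. Then
\[
\bar f+\bar g_k-b_k\ge\bar f+F(x_i)+\tau+\log Z_k-b_k\ge\epsilon ,
\]
so $x^n\notin T(q_k)$.
\end{proof}

Theorem~\ref{thm:contain} requires a sharper volume bound for the case where $D/n$ is small.

\begin{lemma}\label{lem:volume}
Fix $p$, $\epsilon$ and $\zeta>0$. There are $\rho,\delta>0$ and $n_0$ such that, for $n\ge n_0$, every ensemble of $\delta$-accurate densities with $D\le\rho n$ satisfies
\[
\Vol\big(T(p)\cap S\big)\ge e^{n(h_p+\epsilon-J-\zeta)} .
\]
\end{lemma}
\begin{proof}
Choose $0<\gamma<\min\{\epsilon/7,\zeta/11\}$ and put $\epsilon'=\epsilon-6\gamma$. For large $L$, define
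\[
\Lambda_L(\theta)=\log\E_p\big[e^{\theta f}\one_{\{|f|\le L\}}\big],\qquad\Psi_L(\theta)=(1-\theta)\epsilon'+\Lambda_L(\theta).
\]
As $L\to\infty$, the continuous functions $\Psi_L$ increase on $[0,1]$ to a limit that is everywhere at least $\epsilon-J-6\gamma$. The compact sets $\{\theta\in[0,1]:\Psi_L(\theta)\le\epsilon-J-7\gamma\}$ are nested and have empty intersection, so they are eventually empty. Also $\Lambda_L'(0)\to\E_pf=0$. Fix $L$ such that $\Psi_L\ge\epsilon-J-7\gamma$ on $[0,1]$ and $|\Lambda_L'(0)|<\epsilon'$.

Let $\theta$ minimize $\Psi_L$ on $[0,1]$, and put $s=\Lambda_L'(\theta)$. Since $\Psi_L'(0)<0$, we have $\theta>0$. Hence $s\le\epsilon'$, with equality if $\theta<1$. Convexity gives $s\ge\Lambda_L'(0)>-\epsilon'$. Therefore
\begin{equation}\label{eq:tilt}
|s|\le\epsilon-6\gamma,\qquad(1-\theta)s+\Lambda_L(\theta)=\Psi_L(\theta)\ge\epsilon-J-7\gamma .
\end{equation}

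The density $r_0=p\,e^{\theta f-\Lambda_L(\theta)}\one_{\{|f|\le L\}}$ has $\E_{r_0}f=s$ and $r_0\le C_0p$ for some $C_0\ge1$. By Markov's inequality, $r_0(G>\gamma)\le C_0\rho/\gamma$. Let $r=r_0(\cdot\mid G\le\gamma)$. We can choose $\rho$, independently of $n$ and of the ensemble, so small that
\[
r\le e^\gamma r_0,\qquad|\E_rf-s|\le\gamma,\qquad\rho/\gamma<\min\{\gamma,\ 1/4,\ \gamma^2/(2L^2)\}.
\]
For small $\delta$ and large $n$, all $|b_k|<\gamma$, and Lemma~\ref{lem:regular} applies with $\nu=2nr$ and $C=2e^\gamma C_0$. Let $E$ be the set of $\gamma$-regular sequences in $\{r>0\}^n$ with $|\bar f-s|\le2\gamma$. Lemmas~\ref{lem:depoisson} and~\ref{lem:regular} and Hoeffding's inequality give, for large $n$,
\[
r^n(E)\ge e^{-\rho n/\gamma}-e^{-n/4}-2e^{-n\gamma^2/(2L^2)}\ge e^{-\gamma n}.
\]
On $E$ we have $|\bar f|\le\epsilon-4\gamma$ and $G(x_i)\le\gamma$, so $E\subset T(p)\cap S$ by Lemma~\ref{lem:inside}. By (\ref{eq:tilt}), every sequence in $E$ also satisfies
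\[
-\frac1n\sum_i\log r(x_i)\ge h_p+(1-\theta)\bar f+\Lambda_L(\theta)-\gamma\ge h_p+\epsilon-J-10\gamma .
\]
Thus $\Vol(E)\ge e^{n(h_p+\epsilon-J-11\gamma)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contain}]
Let $c>c^*$. Choose $\eta'\in(0,\eta)$ and $\zeta>0$ with $c\log\frac1{1-\eta'}>J+2\zeta$. Take $\rho$ and $\delta$ from Lemma~\ref{lem:volume}, and reduce $\delta$ so that $\delta\epsilon\le\min\{\zeta,\rho/(c+1)\}$. For large $n$, every $q\in\mathcal Q$ and every ensemble of at most $cn+1$ members of $\mathcal Q$ then satisfy
\begin{equation}\label{eq:sandwich}
\Vol(T(q))\le e^{n(h_p+\epsilon+\zeta)},\qquad\Vol(S)\ge\Vol\big(T(p)\cap S\big)\ge e^{n(h_p+\epsilon-J-\zeta)} .
\end{equation}

(a) Each added member multiplies $\Vol(S)$ by less than $1-\eta$. If the procedure reached $\lfloor cn\rfloor+1$ members, (\ref{eq:sandwich}) would give $(1-\eta)^{\lfloor cn\rfloor}\ge e^{-n(J+2\zeta)}$. This is false for large $n$. So the procedure stops with $K\le cn$. The conclusions follow from the stopping rule and (\ref{eq:sandwich}).

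(b) Let $\pi(x^n)=\PP(x^n\notin T(q_0))$. Averaging over $q_0$ alone,
\[
\E_{q_0}\Vol\big(S\setminus T(q_0)\big)=\int_S\pi\le\eta'\Vol(S)+\Vol\big(S\cap\{\pi>\eta'\}\big).
\]
A sequence with $\pi>\eta'$ is typical for all of $q_2,\dots,q_K$ with probability at most $(1-\eta')^{K-1}$. So the last volume has expectation at most $(1-\eta')^{K-1}\E\Vol(T(q_1))$. By (\ref{eq:sandwich}), the expected ratio is at most $\eta'+(1-\eta')^{K-1}e^{n(J+2\zeta)}$, which is below $\eta$ for large $n$.

(c) Let $0<c<c^*$. Choose $\sigma\in(0,1-\eta)$ and $\tau>0$ with $c\log(1/\sigma)<J-4\tau$. In particular $4\tau<\epsilon$. All limits below are taken as $n\to\infty$.

\emph{The pool.} Let $B$ be a cube of volume $e^{n(\epsilon-2\tau)}$, placed so far from the origin that $\E_p[(|\log p|+n^4)\one_B]\le1/n$. Let $B_1,B_2,\dots\subset B$ be independent events of probability $\sigma$ under the uniform distribution on $B$. Define
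\[
q_j=\frac1Z\times\begin{cases}\min\{p,e^{n^2}\}&\text{outside }B,\\ e^{-n(\epsilon-\tau)}&\text{on }B_j,\\ e^{-n^4}&\text{on }B\setminus B_j.\end{cases}
\]
The normalizing constant $Z$ and the entropy $h':=h_{q_j}$ do not depend on $j$. For large $n$, the function $Zq_j$ has mass at most $e^{-n\tau}$ on $B$, and its logarithm there is at most $n^4$ in absolute value. The set $O=B\cup\{p>e^{n^2}\}$ has $p$-probability at most a constant times $n^{-2}$, by Markov's inequality. Hence $Z\to1$, and
\[
\Big|-\int Zq_j\log(Zq_j)-h_p\Big|\le n^4e^{-n\tau}+\E_p\big[|\log p|\one_O\big]\to0 ,
\]
so $h'\to h_p$. Similarly,
\[
\KL(p\Vert q_j)\le\log Z+\E_p(\log p-n^2)_++1/n\to0,\qquad\KL(q_i\Vert q_j)\le n^4e^{-n\tau}/Z .
\]
For large $n$, the pool is therefore $\delta$-accurate, and we may take $c'=\tau/2$.

\emph{Volumes of intersections.} Let $q^\circ$ be the function equal to $q_1$ outside $B$ and to $e^{-n(\epsilon-\tau)}/Z$ on all of $B$. Define $T^\circ$ by (\ref{eq:typical}), with $q^\circ$ and $h'$ in place of $q$ and $h_q$. A sequence with a point in $B\setminus B_j$ has average loss at least $n^3-n^2+\log Z$ under $q_j$, so it is not in $T(q_j)$ for large $n$. Thus $T(q_j)$ consists of the sequences in $T^\circ$ whose points in $B$ all lie in $B_j$.

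Let $v_i$ be the volume of the part of $T^\circ$ with exactly $i$ points in $B$. Membership in $T^\circ$ does not depend on where in $B$ those points lie. Any $K$ distinct members therefore have a multi-typical set of volume
\[
V_K=\sum_{i=0}^nv_i\sigma^{Ki},\qquad\text{and so}\qquad V_{K+1}\le v_0+\sigma V_K .
\]
It remains to show that $v_0$ is negligible next to $V_K$ when $K\le cn$.

\emph{Upper bound on $v_0$.} Outside $B$ we have $q^\circ\le p/Z$. The sequences counted by $v_0$ therefore have $\bar f\le t$, where $t=\epsilon+h'-h_p-\log Z\to\epsilon$. For every $\theta\in[0,1]$,
\[
v_0\le\E_{p^n}\big[e^{n(h_p+\bar f)}\one_{\{\bar f\le t\}}\big]\le e^{n(h_p+(1-\theta)t)}\big(\E_pe^{\theta f}\big)^n .
\]
Optimizing over $\theta$ gives $v_0\le e^{n(h_p+\epsilon-J+\tau)}$ for large $n$.

\emph{Lower bound on $v_1$.} Consider the sequences $(x_2,\dots,x_n)$ that avoid $O$ and on which the average of $f$ lies in $(-\tau/2,\tau/2)$. Their probability under $p^{n-1}$ tends to one, so their volume is at least $e^{n(h_p-\tau)}$ for large $n$. Adding any $x_1\in B$ produces a sequence whose average loss under $q^\circ$, minus $h'$, lies between $\epsilon-3\tau/2-o(1)$ and $\epsilon-\tau/2+o(1)$. Such a sequence is in $T^\circ$. Hence $v_1\ge e^{n(h_p+\epsilon-3\tau)}$.

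For $K\le cn$ we conclude that
\[
\frac{V_{K+1}}{V_K}\le\sigma+\frac{v_0}{v_1\sigma^K}\le\sigma+e^{-n(J-4\tau)}\sigma^{-cn}<1-\eta
\]
for large $n$. If $q$ is any member of the pool outside the ensemble, then $\Vol(S\cap T(q))=V_{K+1}$, and the claim follows.
\end{proof}

\subsection{Bounding the Entropy Error by the Divergence}
\begin{proposition}\label{prop:entropy}
If $\operatorname{Var}_p(\log p)\le V$, $\operatorname{Var}_q(\log q)\le V$ and $\KL(p\Vert q)\le d$, then
\[
|h_q-h_p|\le2(1+\sqrt V)\sqrt{e^d-1}.
\]
\end{proposition}
\begin{proof}
Let $A=\int\sqrt{pq}$. Jensen's inequality gives $A\ge e^{-d/2}$. Since $\E_pf=0$, the Cauchy--Schwarz inequality gives
\[
\Big|\int\sqrt{pq}\,f\Big|=\Big|\int(\sqrt q-A\sqrt p)\sqrt p\,f\Big|\le\sqrt{V(1-A^2)} .
\]
The same bound holds for $f_q=-\log q-h_q$. The geometric mean is at most the logarithmic mean, so $\int\sqrt{pq}\,|\log(p/q)|\le\int|p-q|\le2\sqrt{1-A^2}$. Now integrate the identity $h_q-h_p=\log(p/q)+f-f_q$ against $\sqrt{pq}$ and divide by $A$.
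\end{proof}
Log-concave densities on $\mathbb R^m$ satisfy the variance condition with $V=m$ \citep{fradelizi}. For them, as for any class with bounded $V$, the hypotheses on the ensemble in Theorem~\ref{thm:main}(a) follow from bounds on the $d_k$ alone.

\subsection{The Range of the Earlier Intersection Theorem}\label{sec:earlier}
In the proof of \citet{laine}, ``$n$ sufficiently large'' means that $p^n(T(p))$, $q_k^n(T(q_k))$ and $p^n(|\bar g_k-d_k|\le\epsilon)$ all exceed $1-\epsilon$. Under these assumptions, their theorem can be read as a union bound. The second condition in (\ref{eq:LT}) implies $\epsilon e^{n(d_k+\epsilon)}<1/K-2\epsilon$. A change of measure on $\{|\bar g_k-d_k|\le\epsilon\}$ then gives
\[
p^n\big(T(q_k)^{\mathsf c}\big)\le\epsilon+\epsilon e^{n(d_k+\epsilon)}<1/K-\epsilon ,
\]
and hence $p^n(T(p)\cap S)>(K-1)\epsilon$.

For $K\ge2$, the first condition in (\ref{eq:LT}) gives $n\epsilon<\frac14\log2$ and $\epsilon<1/6$. This range is disjoint from that of Theorem~\ref{thm:main}(a), and it is very restrictive. It requires $|\sum_if(x_i)|<\frac14\log2$ with probability above $5/6$. A nondegenerate i.i.d.\ sum lies in a fixed bounded interval with probability tending to zero. So, unless $p$ is uniform on its support, the earlier theorem applies to only finitely many $n$, however $\epsilon$ is chosen.

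\end{document}
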